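# On uniqueness of Kusuoka representation of multivariate risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For scalar losses, a mixture of Average Value-at-Risk measures determines its mixing measure. We study this question for losses with values in $\mathbb R^d$, $d\ge2$, on a standard nonatomic probability space. The building blocks are then the Average Value-at-Risk measures of linear combinations of the losses, together with all maximal correlation measures whose generator is not carried by a line. We prove that the integral representation is not unique: two explicit, mutually singular measures on three-point generators give the same risk measure. Uniqueness does hold among mixtures whose non-collinear generators are discrete, with probabilities bounded away from zero. We also show that the extreme points of the dual set of a maximal correlation measure are the rearrangements of its generator iff the generator is discrete or collinear.

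**Key Words:** multivariate risk measures, law invariance, Kusuoka representation, maximal correlation, optimal assignment, extreme points

## 1 Introduction

This paper asks whether a law invariant risk measure of random vectors, given as a mixture of elementary ones, determines the mixture. We first fix notation and describe what is known.

- Throughout, $(\Omega,\mathcal F,P)$ is the interval $[0,1]$ with Lebesgue measure.

Let $\mathcal Z:=L_p(\Omega;\mathbb R^d)$, $p\in[1,\infty)$, be paired with its dual $L_q(\Omega;\mathbb R^d)$ by $\langle\zeta,Z\rangle:=\mathbb E[\zeta\cdot Z]$. Put $\mathbf e:=(1,\dots,1)$. A functional $\rho:\mathcal Z\to\mathbb R$ is *coherent* if it is convex, positively homogeneous, monotone for the componentwise order, and $\rho(Z+a)=\rho(Z)+\mathbf e\cdot a$ for $a\in\mathbb R^d$.

For $d=1$, Kusuoka [6] wrote law invariant coherent risk measures as suprema of integrals
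$$\int_0^1\mathsf{AV@R}_\alpha(Z)\,d\lambda(\alpha).\tag{1.1}$$
Shapiro [13] proved that a single integral suffices exactly when the dual set is generated by the rearrangements of one density. In that case $\lambda$ is unique, and the rearrangements are the extreme points of the dual set (see also Ryff [11]). Pichler and Shapiro [8] proved uniqueness of the minimal supremum representation.

For $d\ge2$, the functional generated by the rearrangements of one element is the *maximal correlation measure*
$$\rho_\mu(Z):=\sup\{\langle\zeta,Z\rangle:\ \zeta\text{ has law }\mu\}.\tag{1.2}$$
We call $\mu$ its *generator*. It is coherent if $\mu$ is carried by $\mathbb R^d_+$ and has mean $\mathbf e$. Rüschendorf [10] and Ekeland and Schachermayer [5] obtained supremum representations in terms of these functionals, and Ekeland, Galichon and Henry [4] characterized them by a form of comonotonicity. As far as we know, uniqueness of their mixtures is not addressed in these works.

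Two trivial sources of nonuniqueness must be removed. The first is location and scale. Let $m(\mu)$ be the mean of $\mu$, let $s(\mu):=\int|y-m(\mu)|\,d\mu(y)$, and put
$$D_\mu(Z):=\rho_\mu(Z)-m(\mu)\cdot\mathbb E[Z].\tag{1.3}$$
A *shape* is a law with $m=0$ and $s=1$. A translation and a positive dilation carry any non-Dirac law $\mu$ to a unique shape $\mu^\circ$, and $D_\mu=s(\mu)D_{\mu^\circ}$.

The second source is the *collinear* generators, those carried by a line. If $\mu=\alpha\delta_0+(1-\alpha)\delta_\theta$, then $\rho_\mu(Z)=(1-\alpha)\mathsf{AV@R}_\alpha(\theta\cdot Z)$. By the scalar theory, $D_\mu$ for any collinear $\mu$ is an integral over such two-point generators.

We therefore call a shape *elementary* if it has exactly two points or is not collinear. Every mixture of coherent maximal correlation measures can be written as
$$\rho(Z)=\mathbb E[\mathbf e\cdot Z]+\int D_\mu(Z)\,d\lambda(\mu),\tag{1.4}$$
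with a finite positive Borel measure $\lambda$ on elementary shapes. For $d=1$ this is (1.1), normalized differently. Non-collinear generators cannot be decomposed further (Proposition 2.1), so (1.4) is the multivariate counterpart of (1.1).

We prove the following for every $d\ge2$.

(a) The measure $\lambda$ in (1.4) is not unique in general (Theorem 3.1). The cause is a family of linear identities obeyed by optimal assignments of three points in the plane. This is the main result.

(b) It is unique among mixtures whose non-collinear generators are discrete with all probabilities at least some $\varepsilon>0$ (Theorem 4.1). The atoms and their probabilities may otherwise have any joint distribution. By (a), the lower bound cannot be dropped.

(c) The extreme points of the dual set of $\rho_\mu$ are the vectors with law $\mu$ iff $\mu$ is discrete or collinear (Theorem 5.1).

## 2 A preliminary discussion

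Let $M(\nu,\mu)$ be the maximum of $\mathbb E[X\cdot Y]$ over all couplings of the laws $\nu$ and $\mu$, and let $D(\nu,\mu):=M(\nu,\mu)-m(\nu)\cdot m(\mu)$. If $Z$ has law $\nu$, then $\rho_\mu(Z)=M(\nu,\mu)$ and $D_\mu(Z)=D(\nu,\mu)$ (see [5, 10]).

Let $\mu$ be the law of an element of $L_q$. The dual set $\mathfrak A_\mu$ of $\rho_\mu$ is the weakly\* compact set of vectors dominated by $\mu$ in the convex order. By Strassen's theorem [14], these are the vectors
$$\zeta(\omega)=\int y\,\kappa_\omega(dy),\qquad \kappa\text{ a probability kernel with }\int\kappa_\omega\,dP(\omega)=\mu.\tag{2.1}$$

The next statement adapts the classical argument for indecomposability of polytopes with triangular faces (see [12]).

**Proposition 2.1** *Let $\mu$ be a non-collinear shape which is the law of an element of $L_q$. Suppose that $D_\mu=D_1+D_2$, where $D_1,D_2:\mathcal Z\to\mathbb R$ are continuous, sublinear, law invariant and zero on constants. Then $D_1=cD_\mu$ for some $c\in[0,1]$.*

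**Proof.** The dual sets satisfy $\mathfrak A_\mu=\mathfrak A_1+\mathfrak A_2$. Take $\zeta$ with law $\mu$ and write $\zeta=\zeta_1+\zeta_2$ accordingly. For rational $\theta$ and $t$ let $E:=\{\theta\cdot\zeta>t\}$. Since $\zeta$ maximizes $\langle\cdot,\theta\mathbf 1_E\rangle$ over $\mathfrak A_\mu$, the vector $\zeta_1$ maximizes it over $\mathfrak A_1$. The set $\mathfrak A_1$ is invariant under measure-preserving transformations, so the essential infimum of $\theta\cdot\zeta_1$ on $E$ is at least its essential supremum off $E$.

Hence, outside one null set, $\zeta_1(\omega)-\zeta_1(\omega')$ is a nonnegative multiple of $\zeta(\omega)-\zeta(\omega')$ whenever the latter is nonzero. Fix $\omega_1,\omega_2,\omega_3$ with non-collinear values of $\zeta$. The three multiples coincide, say with $c$, so $\zeta_1-c\zeta$ has a common value $a$ at these points. For any other $\omega$, the vector $\zeta_1(\omega)-c\zeta(\omega)-a$ is a multiple of every nonzero $\zeta(\omega)-\zeta(\omega_i)$. Two of these are linearly independent, so the vector is zero.

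Taking means gives $\zeta_1=c\zeta$ and $\zeta_2=(1-c)\zeta$, and $c\le1$ by symmetry. Law invariance gives $D_1\ge cD_\mu$ and $D_2\ge(1-c)D_\mu$. Both must be equalities. ∎

For $n$-tuples $x,y$ of points of $\mathbb R^d$ let
$$K_n(x,y):=\max_g\sum_{j}x_j\cdot y_{g(j)},$$
the maximum being over permutations $g$. Let $\Delta_n$ be the simplex of probability vectors of length $n$. The following identity is due to Xu [15, Section 2]. We include a short proof, whose counting step is modeled on the degree vector bijections of Postnikov [9].

**Lemma 2.1** *Let $X_1,\dots,X_n$ be independent with an integrable law $\nu$, and let $w$ be uniform on $\Delta_n$. Then for any $y_1,\dots,y_n$,*
$$\tfrac1n\,\mathbb E\,K_n(X,y)=\mathbb E\,M\Big(\nu,\sum_jw_j\delta_{y_j}\Big).\tag{2.2}$$

**Proof.** Let $n\ge2$. By continuity we may assume that the $y_j$ are distinct and that $\nu$ has a density. Given $u\in\mathbb R^n$, the $j$-th *cell* is the set of $x$ for which $x\cdot y_j-u_j$ is maximal among the $n$ indices.

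Let $S$ be a set of $n-1$ sample points. Consider the transportation problem with gain $x\cdot y_j$, supply $1$ at each point of $S$, and demand $(n-1)/n$ at each $y_j$. Since $n-1$ and $n$ are coprime, every feasible plan has connected support. Hence the dual solution $u(S)$ is unique up to a constant.

A basic optimal plan has $2n-2$ arcs, and every source needs at least two, so every source has exactly two. Thus the points of $S$ form the edges of a spanning tree on $\{1,\dots,n\}$, each lying in the cells of both its ends. Let $w(S)$ be the vector of $\nu$-masses of the cells.

Now take $n-1+k$ sample points. For each subset $S$ of size $n-1$, let $N(S)\in\mathbb Z_+^n$ count the other $k$ points in the cells of $u(S)$. Almost surely each of them lies in only one cell. The extended plan is optimal for the demands $N_j(S)+(n-1)/n$ and has connected support. So $N(S)$ determines $u(S)$, and hence determines $S$ as the set of points lying in more than one cell.

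There are $\binom{n-1+k}{n-1}$ subsets, and equally many vectors in $\mathbb Z^n_+$ with sum $k$. Thus $S\mapsto N(S)$ is a bijection. By exchangeability, $N(S)$ is uniformly distributed for $S=\{X_1,\dots,X_{n-1}\}$. Given $S$, it is multinomial with parameter $w(S)$. As $k$ is arbitrary, $w(S)$ has the moments of the uniform law on $\Delta_n$, and so is uniform.

Finally, root the tree at the cell of $X_n$. Assign $X_n$ to the root, and each edge to its end farther from the root. Every point is assigned to a cell containing it, so this is the optimal assignment, which is almost surely unique. Given $S$, the expected gain of $X_n$ is $M(\nu,\sum_jw_j(S)\delta_{y_j})$. All $n$ points have the same expected gain, and (2.2) follows. ∎

## 3 Nonuniqueness of integral representations

Identify $\mathbb R^2$ with $\mathbb C$ and put $\eta:=e^{2\pi i/3}$. Let $\Xi$ be the set of $\xi=(\varphi,\tau,w)$ with $\varphi\in[0,2\pi)$, $\tau\in\mathbb C$, $|\tau|<1$, and $w\in\Delta_3$ having positive entries. Equip it with Lebesgue measure $d\xi$, and define
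$$y_j(\varphi,\tau):=e^{i\varphi}(\eta^j+\tau\eta^{-j}),\qquad\mu_\xi:=\sum_{j=0}^2w_j\delta_{y_j(\varphi,\tau)}.\tag{3.1}$$
The triples $y(\varphi,\tau)$ list each nondegenerate counterclockwise triple once, up to translation and positive dilation.

**Theorem 3.1** (i) *For every $Z\in L_1(\Omega;\mathbb R^2)$ and $k=2,5,8,\dots$,*
$$\int_\Xi D_{\mu_\xi}(Z)\,\tau^ke^{-5i\varphi}\,d\xi=0.\tag{3.2}$$
(ii) *For every $d\ge2$ there is a law invariant coherent risk measure with two representations* (1.4) *whose mixing measures are nonzero, mutually singular, and carried by non-collinear three-point shapes.*

The theorem rests on the following identity.

**Lemma 3.1** *For every $x\in\mathbb C^3$ and $k=2,5,8,\dots$,*
$$\int_0^{2\pi}\!\!\int_{|\tau|<1}K_3\big(x,y(\varphi,\tau)\big)\,\tau^ke^{-5i\varphi}\,d\tau\,d\varphi=0,\tag{3.3}$$
*where $d\tau$ is area measure.*

**Proof.** We move a wave operator from the weight onto $K_3$. This leaves an integral over a triangle, which can be computed.

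*The assignment value.* Write $y_j=z\eta^j+v\eta^{-j}$ with $(z,v)\in\mathbb C^2$. Since $\sum y_j=0$, we may translate $x$ and write $x_j=a\eta^j+b\eta^{-j}$. By continuity and relabeling we may assume that $\gamma:=|a|^2-|b|^2>0$. Put
$$A:=\bar az+b\bar v,\qquad B:=\bar bz+a\bar v,\qquad h(A):=\max_l\operatorname{Re}(\eta^lA).$$
The permutations $j\mapsto j+l$ and $j\mapsto l-j$ have gains $3\operatorname{Re}(\eta^lA)$ and $3\operatorname{Re}(\eta^lB)$. Hence
$$N(z,v):=\tfrac13K_3(x,y)=\max\{h(A),h(B)\}.$$
Let
$$Q:=|z|^2-|v|^2,\qquad\Box:=\partial_z\partial_{\bar z}-\partial_v\partial_{\bar v},\qquad H:=v^kz^{-5-k}.$$
Expanding gives $|A|^2-|B|^2=\gamma Q$. Consequently $\Box=\gamma(\partial_A\partial_{\bar A}-\partial_B\partial_{\bar B})$. The integral in (3.3) equals $3I$, where $I$ is the integral of $NH$ over $z=e^{i\varphi}$, $v=\tau z$ with respect to $d\tau\,d\varphi$.

*The measure $\Box N$.* In the coordinates $(A,B)$, the function $N$ is the maximum of six linear forms, with gradients $(\eta^{-l},0)$ and $(0,\eta^{-l})$. Its distributional Hessian is carried by the three-dimensional walls on which two forms are maximal. If their gradients differ by $G=(G_A,G_B)$, the Hessian there is $G\otimes G/|G|$ times surface measure. So the density of $\Box N$ on that wall is proportional to $|G_A|^2-|G_B|^2$. There are three kinds of walls.

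- Between an $A$-form and a $B$-form, $|G_A|=|G_B|=1$ and the density is zero.
- Between two $B$-forms, $|B|/2=h(B)\ge h(A)\ge|A|/2$. Such a wall lies in $\{Q\le0\}$.
- Between two $A$-forms, $A=-r\eta^l$ with $r\ge0$, and $h(B)\le r/2$. The last condition says that $B\in-r\operatorname{conv}\{1,\eta,\eta^2\}$. This wall $W_l$ is the cone spanned by $-(\eta^l,\eta^j)$, $j=0,1,2$.

The map $(z,v)\mapsto(\eta z,\eta^{-1}v)$ multiplies $A$ and $B$ by $\eta$, so it permutes the $W_l$. It preserves $Q$, and it preserves $H$ because $k\equiv2\pmod3$.

From $\gamma z=aA-bB$ and $\gamma\bar v=\bar aB-\bar bA$, we see that $W_0$ is spanned by the points
$$P_j:=(z_j,\eta^{-j}z_j),\qquad z_j:=b\eta^j-a\ne0,$$
in the coordinates $(z,v)$. For $t\in\Delta_3$ and $P(t):=\sum t_jP_j$,
$$Q(P(t))=\gamma\Big(1-\Big|\sum_j t_j\eta^j\Big|^2\Big)=3\gamma\,(t_0t_1+t_1t_2+t_2t_0).\tag{3.4}$$

*Integration by parts.* The function $H$ is holomorphic for $z\neq0$ and homogeneous of degree $-5$. For smooth $F$, Euler's relation gives
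$$\Box\big(F(Q)H\big)=\big(QF''(Q)-3F'(Q)\big)H.$$
Take $F(Q)=\delta F_1(Q/\delta)$, where $F_1$ is smooth, $F_1=0$ on $(-\infty,0]$ and $F_1'=1$ on $[1,\infty)$. Letting $\delta\downarrow0$ gives
$$\Box(Q_+H)=-3\,\mathbf 1_{\{Q>0\}}H\quad\text{as distributions on }\mathbb C^2\setminus\{0\}.$$

Choose $\chi\in C_c^\infty(\mathbb R)$ with integral one, and let $\chi_R:=\chi(R^{-1}\log|(z,v)|)$. The function $\chi_RQ_+H$ is Lipschitz with compact support, and $\Box(\chi_RQ_+H)$ is bounded. By mollification,
$$\int\chi_RQ_+H\,d(\Box N)=\int N\,\Box(\chi_RQ_+H).\tag{3.5}$$
On the right side, the terms with derivatives of $\chi_R$ are $O(R^{-1}|(z,v)|^{-4})$ on a shell of logarithmic width $O(R)$. They contribute $O(1)$. As $NH$ has degree $-4$, the right side is $-3RI+O(1)$.

As $Q_+H$ has degree $-3$ and the walls are three-dimensional cones, the left side is a constant times $RJ_k$, where by (3.4)
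$$J_k:=\int_{\Delta_3}(t_0t_1+t_1t_2+t_2t_0)\,(v^kz^{-5-k})(P(t))\,dt_1dt_2.$$
Dividing by $R$ and letting $R\to\infty$, we see that it suffices to prove $J_k=0$.

*The integral over the triangle.* If the convex hull of $\ell_0,\ell_1,\ell_2\in\mathbb C$ omits zero, then
$$\int_{\Delta_3}\frac{t_0t_1\,dt_1dt_2}{(t_0\ell_0+t_1\ell_1+t_2\ell_2)^5}=\frac1{24\,\ell_0^2\ell_1^2\ell_2}.\tag{3.6}$$
To check this, rotate the $\ell_j$ into the right half-plane and integrate $r_0r_1e^{-\sum r_j\ell_j}$ over $\mathbb R_+^3$, once as a product and once radially.

On the triangle $P(\Delta_3)$ we have $|v|\le|z|$ and $z\ne0$. So for $|c|<1$, formula (3.6) applies to $\ell_j:=z_j(1-c\eta^{-j})$, for which $\sum t_j\ell_j=z-cv$. Define $J_l$ for all $l\ge0$ by the formula above. Summing (3.6) over the three pairs and expanding $(z-cv)^{-5}$ gives
$$\sum_{l\ge0}\binom{l+4}4J_l\,c^l=\frac{\ell_0+\ell_1+\ell_2}{24\,(\ell_0\ell_1\ell_2)^2}=\frac{-(a+bc)}{8\,(z_0z_1z_2)^2\,(1-c^3)^2}.$$
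The right side contains only powers $c^l$ with $l\equiv0$ or $1\pmod3$. Hence $J_k=0$. ∎

**Proof of Theorem 3.1.** Let $X=(X_0,X_1,X_2)$ consist of independent copies of $Z$. The average of $m(\mu_\xi)$ over $w$ is zero. So by Lemma 2.1, the average of $D_{\mu_\xi}(Z)$ over $w$ is $\frac13\mathbb EK_3(X,y(\varphi,\tau))$. Lemma 3.1 and Fubini's theorem give (i).

For (ii), regard $\mathbb C$ as the plane of the first two coordinates of $\mathbb R^d$. Let $f(\xi):=\operatorname{Re}(\tau^2e^{-5i\varphi})$. Since $f$ changes sign under $\varphi\mapsto\varphi+\pi$, its positive and negative parts have the same integral $C>0$. By (i),
$$\rho(Z):=\mathbb E[\mathbf e\cdot Z]+\frac1{4C}\int_\Xi D_{\mu_\xi}(Z)f_+\,d\xi=\mathbb E[\mathbf e\cdot Z]+\frac1{4C}\int_\Xi D_{\mu_\xi}(Z)f_-\,d\xi.\tag{3.7}$$
This is an average of maximal correlation measures, generated by the laws of $\mathbf e+(Y-\mathbb EY)/4$ with $Y\sim\mu_\xi$. Since $|Y|\le2$, these laws are carried by $\mathbb R_+^d$. Thus $\rho$ is coherent and law invariant.

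The shape of $\mu_\xi$ determines $\xi$ up to a cyclic relabeling of the atoms. A cyclic shift multiplies both $e^{i\varphi}$ and $\tau$ by $\eta$, which leaves $f$ unchanged. So $f$ is a function of the shape. The two mixing measures in (3.7) are carried by the disjoint sets of shapes $\{f>0\}$ and $\{f<0\}$. ∎

**Remark 3.1** The functions $v^kz^{-5-k}$ are matrix coefficients of Bargmann's holomorphic discrete series [1], which is what suggests them. The last step of Lemma 3.1 is related to the triangle formulas for analytic functions in Davis [3].

**Remark 3.2** For $\mu$ with mean zero and second moment one, the quadratic Wasserstein distance satisfies $W_2^2(\nu,\mu)=\int|x|^2d\nu+1-2D(\nu,\mu)$. Normalize the generators in (3.7) in this way. The two mixing measures still have equal mass, being reflections of each other. We obtain two random non-collinear three-point measures, centered and of unit variance, with mutually singular laws and the same Fréchet function $\nu\mapsto\mathbb EW_2^2(\nu,\mu)$.

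Nonuniqueness also occurs for natural risk measures.

**Example 1** Let $d=2$. Let $X$ consist of three independent copies of $Z$, and let $Y$ be an independent sample of three uniform points of $[0,2]^2$. Put $\rho(Z):=\frac13\mathbb EK_3(X,Y)$. This is a vector analogue of a weighted sum of expected order statistics. By Lemma 2.1 it is coherent and has the form (1.4).

The coordinates $(z,v)$ of the centered, counterclockwise labeled sample have a density on $\{|v|<|z|\}$ that is bounded below near the origin. Hence $\rho(Z)=\mathbb E[\mathbf e\cdot Z]+\int D_{\mu_\xi}(Z)f_0(\xi)\,d\xi$ with $\inf f_0>0$. By (3.2), any small multiple of $\operatorname{Re}(\tau^ke^{-5i\varphi})$, $k=2,5,\dots$, may be added to $f_0$. So the mixing measures of $\rho$ form an infinite dimensional convex set.

## 4 Generators with probabilities bounded below

The probabilities $w_j$ in (3.1) come arbitrarily close to zero. We now show that every counterexample with discrete generators must have this feature. Let $\mathfrak D_{n,\varepsilon}$ be the set of non-collinear laws with at most $n$ points, each of probability at least $\varepsilon>0$. Put $\mathfrak D_\varepsilon:=\bigcup_n\mathfrak D_{n,\varepsilon}$; only $n\le1/\varepsilon$ is needed in this union.

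**Theorem 4.1** *Let $d\ge2$ and $\varepsilon>0$. Let $\lambda,\lambda'$ be finite measures, each carried by the two-point shapes together with the shapes in $\mathfrak D_\varepsilon$. If they give the same functional* (1.4) *on simple random vectors, then $\lambda=\lambda'$.*

Call a signed measure $\sigma$ on laws *null* if $\int s\,d|\sigma|<\infty$ and $\int D(\nu,\mu)\,d\sigma(\mu)=0$ for every finitely supported $\nu$. Linear changes of coordinates preserve this property. We may also choose any representative of each shape, provided that we multiply $\sigma$ by the compensating positive factor.

A direction $\theta$ is *admissible* if $y\mapsto\theta\cdot y$ is injective on the support of $|\sigma|$-almost every law. For $r\in(0,1)$, the *cut* $C_{\theta,r}\mu$ is then obtained by removing the mass $r$ that lies highest in direction $\theta$, and renormalizing.

**Lemma 4.1** *If $\sigma$ is null and $\theta$ is admissible, then the image measure $C_{\theta,r}\sigma$ is null.*

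**Proof.** We may center $\mu$ and $\nu$. Let $T$ be the maximum of $\int\theta\cdot y\,d\mu'$ over measures $0\le\mu'\le\mu$ of mass $r$. For $L>0$, the difference
$$M\big(r\delta_{L\theta}+(1-r)\nu,\mu\big)-M\big(r\delta_{L\theta}+(1-r)\delta_0,\mu\big)$$
has $\sigma$-integral zero, and it equals
$$\max_{\mu'}\Big\{L\Big(\int\theta\cdot y\,d\mu'-T\Big)+(1-r)M\Big(\nu,\frac{\mu-\mu'}{1-r}\Big)\Big\}.$$
The measures $\mu'$ form a weakly compact set with uniformly integrable first moments, and only one of them attains $T$. So the maximum tends to $(1-r)D(\nu,C_{\theta,r}\mu)$ as $L\to\infty$. It is bounded by a constant times $s(\mu)$, and dominated convergence applies. ∎

**Lemma 4.2** *A null measure on two-point shapes is zero.*

**Proof.** Choose an admissible $\theta$. Represent the shapes as $(1-w)\delta_0+w\delta_u$ with $|u|=1$ and $\theta\cdot u>0$. For such a law $\mu$,
$$\int_0^1D\big(t\delta_x+(1-t)\delta_0,\mu\big)\,dt=\tfrac12w(1-w)\,|x\cdot u|.$$
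Applying this after a cut gives $\int|x\cdot u|\,(w-r)_+(1-w)\,d\sigma=0$ for all $x$ and $r$.

A finite even signed measure on the sphere is determined by its integrals of $|x\cdot u|$ [12, Section 3.5], and hence so is a finite signed measure on an open hemisphere. The last identity therefore holds with any bounded Borel function of $u$ in place of $|x\cdot u|$. Differentiating twice in $r$, in the sense of distributions, gives $\sigma=0$. ∎

Now let $\sigma$ be null and carried by $\mathfrak D_{n,\varepsilon}$ together with arbitrary collinear laws. By Fubini's theorem we can choose coordinates with the following properties for $|\sigma|$-almost every law.

- The first coordinate is injective on the support.
- If the law is non-collinear, so is its projection onto each coordinate plane $(1,k)$, $k=2,\dots,d$.

Number the atoms of a law in $\mathfrak D_{n,\varepsilon}$ by increasing first coordinate. Choose the representative of its shape whose first atom is $0$ and whose second atom has first coordinate $1$. This normalization does not involve the probabilities. Call the convex hull of the $(1,k)$-projection of the support its *$k$-th polygon*.

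**Lemma 4.3** *Suppose that $\sigma$ is nonzero on $\mathfrak D_{n,\varepsilon}$, and fix $k$. Then there is a nonzero null measure carried by $\mathfrak D_{n,\varepsilon/2}$ for which all $k$-th polygons have the same outer edge normals. It can be chosen to retain any given Borel property of supports that holds $|\sigma|$-almost everywhere.*

**Proof.** Let $h\ge3$ be the largest number of edges that occurs with positive $|\sigma|$-measure. All but countably many directions in the plane $(1,k)$ are admissible. So there are disjoint arcs $I_1,\dots,I_h$ of its unit circle, with admissible ends $\theta_j,\theta_j'$, such that the set $E$ of laws having an edge normal in each arc satisfies $|\sigma|(E)>0$.

Make $h$ successive cuts, the $j$-th in direction $\theta_j$ or $\theta_j'$, each removing $\delta:=\varepsilon/(2h)$ of the original mass. Add the $2^h$ resulting measures, with a factor $-1$ for each primed direction. The sum $\sigma_1$ is null by Lemma 4.1.

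For a law in $\mathfrak D_{n,\varepsilon}$, each cut subtracts $\delta$ from the probability of one vertex and leaves the support unchanged. If some $I_j$ contains no edge normal, its two ends select the same vertex, and the terms cancel in pairs. A collinear law also cancels, because one of the arcs contains neither normal of its projected line. Thus only $E$ contributes.

On $E$ each arc contains exactly one normal, so its ends select distinct atoms $a_j,b_j$. Up to the common renormalization of probabilities, $\sigma_1$ is therefore $\sigma|_E$ convolved, in the probability vector, with a measure whose Fourier transform is
$$u\mapsto\prod_{j=1}^h\big(e^{-i\delta u_{a_j}}-e^{-i\delta u_{b_j}}\big).$$
The indices depend only on the support, and the product is nonzero on a dense set. Hence $\sigma_1\ne0$.

If we replace the $I_j$ by subarcs with admissible ends, the same construction gives the restriction of $\sigma_1$ to the laws with normals in those subarcs. So all these restrictions are null. By the monotone class theorem, so is the restriction to any Borel set of values of the $h$ normals.

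Disintegrate $\sigma_1$ over the normals, and test against a countable dense family of $\nu$. Almost every conditional measure is null and nonzero, and has the required properties. ∎

**Proof of Theorem 4.1.** We prove by induction on $n\ge3$, for all $\varepsilon$ at once, the following claim: *a null measure on shapes, carried by $\mathfrak D_{n,\varepsilon}$ and collinear laws, vanishes on $\mathfrak D_{n,\varepsilon}$.* Applying the claim and then Lemma 4.2 to $\lambda-\lambda'$ proves the theorem.

Suppose that the claim fails. Use Lemma 4.3 for $k=2,\dots,d$ and decrease $\varepsilon$. We obtain a null $\sigma\ne0$ carried by $\mathfrak D_{n,\varepsilon}$, with fixed edge normals in every plane $(1,k)$.

Let $a$ be the last atom, and call the set of other atoms the *remainder*. The remainder determines $a$. Indeed, in each plane $(1,k)$ the projection of $a$ is the intersection of two edge lines, which have known normals and support the projected remainder.

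A non-collinear set of four or more points stays non-collinear after deletion of at least one of its first and last points. So after reversing the first axis and renormalizing, if necessary, one of two cases holds.

1. The set $G$ of laws with non-collinear remainder has $|\sigma|(G)>0$.
2. Almost all laws have three points. In this case let $G$ be the set of all of them.

For $n=3$ only the second case occurs.

Let $w_*$ be the essential infimum on $G$ of the probability $w_a$. Take $0<r<w_*+\varepsilon/2$. Take admissible $\theta,\theta'$ in the open normal cone of the second polygon at $a$; this cone is the same for all the laws. Consider the null measure $C_{\theta,r}\sigma-C_{\theta',r}\sigma$.

Laws with $w_a\ge r$ cancel in it, and the other laws outside $G$ give collinear laws. A law in $G$ with $w_a<r$ loses the atom $a$. It also loses the mass $r-w_a<\varepsilon/2$ at the top atom of the remainder, which we call $b$ for $\theta$ and $c$ for $\theta'$. By the induction hypothesis in case 1, and by Lemma 4.2 in case 2, the total contribution of these laws is the zero measure. Here we use that the first two atoms survive, so the normalization is preserved.

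Let $S\subset G$ be a Borel set defined in terms of the support, on which the number of atoms and the indices $b\ne c$ are constant. Let $u$ be a real vector indexed by the remainder, with $u_c=0$ and $u_b\neq0$. Since the remainder determines the support, we obtain
$$\int_{S\cap\{w_a<r\}}e^{iu\cdot w}\big(e^{-iu_b(r-w_a)}-1\big)\,d\sigma=0,\qquad r<w_*+\varepsilon/2.\tag{4.1}$$
The operator $(\partial_r+iu_b)\partial_r$ maps $(e^{-iu_br}-1)\mathbf 1_{\{r>0\}}$ to $-iu_b\delta_0$. Applying it to (4.1) shows that the $w_a$-marginal of $e^{iu\cdot w}\sigma|_S$ vanishes below $w_*+\varepsilon/2$. By continuity this also holds for $u_b=0$. As $w_c$ is determined by the other probabilities, uniqueness of Fourier transforms gives $\sigma=0$ on
$$G\cap\{b\ne c\}\cap\{w_a<w_*+\varepsilon/2\}.$$

Finally, let $\theta$ and $\theta'$ tend to the two ends of the normal cone. For each law, $b$ and $c$ eventually project to the two different edges at $a$, and so are distinct. Hence $\sigma=0$ on $G\cap\{w_a<w_*+\varepsilon/2\}$. This contradicts the definition of $w_*$. ∎

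## 5 Extreme points of the dual set

For $d=1$, the extreme points of $\mathfrak A_\mu$ are exactly the variables with law $\mu$ [11, 13]. We now determine when this holds for vectors. The obstruction is related to nonattainment in polar factorization, for which see Burton and Douglas [2].

**Theorem 5.1** *Let $\mu$ be the law of an element of $L_q(\Omega;\mathbb R^d)$. The extreme points of $\mathfrak A_\mu$ are exactly the vectors with law $\mu$ iff $\mu$ is discrete (purely atomic) or collinear.*

**Proof.** Vectors with law $\mu$ maximize the strictly convex functional $\mathbb E\sqrt{1+|\zeta|^2}$ on $\mathfrak A_\mu$, so they are always extreme. The collinear case is the scalar theorem.

Let $\mu$ be discrete, and suppose that $\zeta\in\mathfrak A_\mu$ does not have law $\mu$. Its kernel in (2.1) then gives mass at least some $\delta>0$ to two fixed atoms, on an event of positive probability. Transfer mass $\delta$ between these atoms in opposite directions on the two halves of the event. This perturbation and its negative show that $\zeta$ is not extreme.

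Now let $\mu$ be non-collinear with nonzero nonatomic part $\mu^c$. We construct a nonempty compact face of $\mathfrak A_\mu$ that contains no vector with law $\mu$. By the Krein–Milman theorem, this suffices.

We first find nonzero, mutually singular measures $\beta,\beta'\le\mu$ with the following property.

(H) For any nonzero $\gamma\le\beta$ and $\gamma'\le\beta'$, there is a $\gamma$-null hyperplane each of whose open sides carries at most half of $\gamma$ and at most half of $\gamma'$.

Let $L$ be an affine subspace of least dimension with $\mu^c(L)>0$. We use the planar ham sandwich theorem [7] after an affine map $\Pi$ onto $\mathbb R^2$.

- If $\dim L\ge2$, let $\beta,\beta'$ be mutually singular nonzero parts of $\mu^c|_L$, and choose $\Pi$ with $\Pi(L)=\mathbb R^2$. The preimage of every line is $\beta$-null, by minimality of $L$.
- If $\dim L=1$, choose $\Pi$ mapping $L$ onto the first axis, with $\mu\{\Pi_2>0\}>0$. Put $\beta:=\mu^c|_L$ and $\beta':=\mu|_{\{\Pi_2>0\}}$. A line bisecting the image of $\gamma'$ is not the first axis, so its preimage meets $L$ in at most one point.

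In both cases (H) holds.

Next we define functions $f_I$ and measures $\mu_I:=f_I\mu$, indexed by finite binary words, starting from $f_\emptyset=1$. Apply (H) to $f_I\beta$ and $f_I\beta'$. Order $\mathbb R^d$ lexicographically, in coordinates whose first is normal to the resulting hyperplane.

Choose a nondecreasing $g:\mathbb R^d\to[0,1]$ which is $0$ below the hyperplane, is $1$ above it, is fractional at no more than one point, and takes exactly half of $f_I\beta'$. Such a $g$ is obtained by taking successive quantiles inside the hyperplane. It also takes half of $f_I\beta$. Put $f_{I1}:=gf_I$ and $f_{I0}:=(1-g)f_I$. The construction has this property:

(L) Among the measures $0\le\gamma\le\mu_I$ with the mass of $\mu_{I1}$, the vector $\int y\,d\gamma$ is lexicographically largest for $\gamma=\mu_{I1}$, and only for it.

Indeed, the positive and negative parts of $\mu_{I1}-\gamma$ have equal masses, and the first lies strictly above the second in the order.

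Let $\Gamma$ be the law on $\{0,1\}^{\mathbb N}\times\mathbb R^d$ with $\Gamma([I]\times\cdot)=\mu_I$ for each cylinder $[I]$. Since $\Omega$ is standard, there is $U:\Omega\to\{0,1\}^{\mathbb N}$ whose law is the first marginal of $\Gamma$, and which is injective, modulo a null set, outside the preimages of the atoms of that law. Define
$$\mathfrak F:=\Big\{\zeta\in\mathfrak A_\mu:\ \mathbb E\big[\zeta\mathbf 1_{\{U\in[I]\}}\big]=\int y\,d\mu_I\ \text{ for all }I\Big\}.$$
This set is weakly\* compact. It is nonempty, since we may use the kernel $\Gamma(dy\mid U(\omega))$ in (2.1).

Impose the conditions defining $\mathfrak F$ one split at a time, in order of word length. By induction using (L), every kernel representing a vector that satisfies the conditions imposed so far has $\int_{\{U\in[I]\}}\kappa_\omega\,dP=\mu_I$ for the words concerned. The next condition is then a lexicographic maximization of finitely many continuous linear functionals. Hence $\mathfrak F$ is a face.

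Suppose that some $\zeta\in\mathfrak F$ has law $\mu$. The preceding paragraph, applied to $\kappa_\omega=\delta_{\zeta(\omega)}$, shows that $(U,\zeta)$ has law $\Gamma$.

Each split halves both $\beta$ and $\beta'$. So $\Gamma$ dominates two measures whose first marginals are positive multiples of the coin-tossing measure, and whose second marginals are mutually singular. The conditional law of $\zeta$ given $U$ is therefore non-Dirac at almost every sequence for the coin-tossing measure. But $\zeta$ is a function of $U$ outside the atoms of the law of $U$. This contradiction completes the proof. ∎

Lemma 2.1 turns any signed measure on $n$-tuples $y$ that annihilates all the functions $K_n(x,\cdot)$ into a null measure, by attaching uniformly distributed probabilities. Lemma 3.1 supplies such measures for $n=3$. We do not know whether, for some $n\ge4$, a nonzero null measure can be carried by non-collinear shapes with exactly $n$ points.

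## References

[1] V. Bargmann, Irreducible unitary representations of the Lorentz group, *Annals of Mathematics*, 48 (1947), 568–640.

[2] G.R. Burton and R.J. Douglas, Rearrangements and polar factorisation of countably degenerate functions, *Proceedings of the Royal Society of Edinburgh A*, 128 (1998), 671–681.

[3] P.J. Davis, Triangle formulas in the complex plane, *Mathematics of Computation*, 18 (1964), 569–577.

[4] I. Ekeland, A. Galichon and M. Henry, Comonotonic measures of multivariate risks, *Mathematical Finance*, 22 (2012), 109–132.

[5] I. Ekeland and W. Schachermayer, Law invariant risk measures on $L^\infty(\mathbb R^d)$, *Statistics & Risk Modeling*, 28 (2011), 195–225.

[6] S. Kusuoka, On law invariant coherent risk measures, *Advances in Mathematical Economics*, 3 (2001), 83–95.

[7] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, Berlin, 2003.

[8] A. Pichler and A. Shapiro, Uniqueness of Kusuoka representations, arXiv:1210.7257.

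[9] A. Postnikov, Permutohedra, associahedra, and beyond, *International Mathematics Research Notices*, 2009, 1026–1106.

[10] L. Rüschendorf, Law invariant convex risk measures for portfolio vectors, *Statistics & Decisions*, 24 (2006), 97–108.

[11] J.V. Ryff, Extreme points of some convex subsets of $L^1(0,1)$, *Proceedings of the American Mathematical Society*, 18 (1967), 1026–1034.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd Edition, Cambridge University Press, 2014.

[13] A. Shapiro, On Kusuoka representation of law invariant risk measures, *Mathematics of Operations Research*, 38 (2013), 142–152.

[14] V. Strassen, The existence of probability measures with given marginals, *Annals of Mathematical Statistics*, 36 (1965), 423–439.

[15] Y. Xu, Random matching between distinct distributions in two dimensions, arXiv:2610.40509, 2026.
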